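# The exact sample size at which the local linear approximation finds the oracle estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Xue and Zou (2014) showed that the local linear approximation (LLA) algorithm for folded concave penalties returns the oracle estimator when its initial value is accurate in every coordinate. We strengthen their theorem, for an arbitrary convex loss, to one that allows the initial value zero and loses no constant factor. As the main application, consider ultra-high-dimensional linear regression with $s$ nonzero coefficients of size at least $b$ and noise level $\sigma$. Let the covariates be standardized and Gaussian, with a well-conditioned covariance matrix whose eigenvalues are at least $\omega$. The LLA finds the oracle estimator in $O(\log s)$ iterations once the sample size exceeds
$$n^*=2\log p\,\Big(\frac{s}{\omega}+\frac{\sigma^2}{\omega^2b^2}\Big)$$
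by any fixed factor. No irrepresentable condition is needed. The threshold is exact. Below it there are designs on which no reweighted $\ell_1$ scheme selects even one relevant variable, and statistics of low order cannot separate the data from noise. Logistic and quantile regression are also treated.

## 1. Introduction

Folded concave penalties, such as the SCAD [Fan and Li (2001)] and the MCP [C.-H. Zhang (2010)], are meant to reproduce the oracle estimator, which is the unpenalized fit on the true support. The penalized problem is nonconvex, so a useful guarantee has to concern the output of an algorithm. The standard algorithm is the LLA of Zou and Li (2008), which solves a sequence of weighted $\ell_1$ problems.

Fan, Xue and Zou (2014) gave such a guarantee for every convex loss. Suppose that the oracle estimator has a small score and large nonzero entries. If an initial estimator is within a multiple of the penalty level $\lambda$ of the truth in every coordinate, then one LLA step reaches the oracle estimator. They call this last hypothesis localizability. In their regression examples they verify it from the $\ell_2$ error of the LASSO, which requires signals of order $\sqrt{s\log p/n}$.

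The factor $\sqrt s$ is known to be removable. T. Zhang (2010, 2013) showed that repeated reweighting contracts the error in least squares. Fan, Liu, Sun and Zhang (2018) treated smooth convex losses, and Tan, Wang and Zhou (2022) treated a smoothed quantile loss. Guarantees for solution paths and stationary points are due to C.-H. Zhang (2010), Loh and Wainwright (2017) and Feng and Zhang (2019), the last of whom need only a restricted eigenvalue condition. For random designs these results give, at best, signals of order $\sqrt{\log p/n}$ and samples of order $s\log p$. They do not identify the point at which the method starts to work. Such a threshold was found for the LASSO by Wainwright (2009a), but only under the irrepresentable condition, which concave penalties were introduced to avoid.

This paper finds the threshold for the LLA. We first replace localizability by a condition of local curvature, which has only to exceed the concavity of the penalty (Theorem 1). We then show that the LLA stays close to its population counterpart, so that curvature is needed only in small balls around a few points (Theorem 2). For linear regression with $\log s=o(\log p)$, the two results show that $n\ge(1+\epsilon)n^*$ observations suffice, where
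$$n^*=2\log p\,\Big(\frac{s}{\omega}+\frac{\sigma^2}{\omega^2b^2}\Big).\tag{1}$$
When $s\to\infty$ and $\log(ns)=o(\log p)$, we prove that $n\le(1-\epsilon)n^*$ observations do not suffice, whatever the penalty and the tuning (Theorem 6). This regime includes $\log p=n^\eta$ with $0<\eta<1$, the setting emphasized by Fan, Xue and Zou. The lower bound is unconditional. It covers two broad classes of procedures, but not every polynomial-time algorithm.

For independent covariates, Gamarnik and Zadik (2022) gave evidence of an algorithmic barrier at the order $s\log p$. Bandeira et al. (2022) found the exact low-degree detection threshold when the noise is negligible, and Arpino and Venkataramanan (2023) proved a low-degree bound at about $n^*/2$ for general noise. For dependent covariates, Zhang, Wainwright and Jordan (2014) and Gao and Aragam (2025) showed, under a complexity assumption, that efficient methods must pay for a small restricted eigenvalue. Our hard design is a negatively spiked covariance matrix, a device brought to sparse regression by Kelner et al. (2024) and Buhai, Ding and Tiegel (2024). To our knowledge, neither the sufficiency nor the necessity of (1) was known for correlated designs.

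We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms, and $\|u\|_{\max}$ and $\|u\|_{\min}$ for the largest and smallest absolute entries of $u$. Also $\|u\|_\Sigma^2=u'\Sigma u$ and $t_+=\max(t,0)$. The design matrix $X$ has rows $x_i'$ and columns $X_j$, and $Z$ is a standard normal variable.

## 2. Main results

Let $\beta^\star\in\mathbb R^p$ have support $\mathcal A$ of size $s\ge1$. Let $\ell_n$ be a lower semicontinuous convex loss, not necessarily differentiable. The oracle estimator is
$$\hat\beta^{o}=\arg\min_{\beta:\ \beta_{\mathcal A^c}=0}\ell_n(\beta).$$
We assume that it is unique and that $\ell_n$ is finite near it. There is then a subgradient $g\in\partial\ell_n(\hat\beta^o)$ with $g_{\mathcal A}=0$, and we fix one.

A penalty $P_\lambda$ is *folded concave* if $P'_\lambda$ is finite and nonincreasing on $[0,\infty)$, is at least $a_1\lambda$ on $[0,a_2\lambda]$, and vanishes on $[a\lambda,\infty)$. Here $a_1>0$ and $a>a_2>0$. From an initial value $\hat\beta^{(0)}$, the LLA computes
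$$\hat\beta^{(m)}\in\arg\min_\beta\Big\{\ell_n(\beta)+\sum_jw_j^{(m-1)}|\beta_j|\Big\},\qquad w_j^{(m-1)}=P'_\lambda(|\hat\beta_j^{(m-1)}|).\tag{2}$$
Our upper bounds hold for every choice among the minimizers.

We describe the penalty by positive numbers $\rho,\lambda_1,b_1$ such that
$$\lambda_1-\rho t\le P'_\lambda(t)\le\rho\,(b_1-t)_+\qquad\text{for all }t\ge0.\tag{3}$$
This is no restriction, since (3) holds for any $\rho>0$ with $\lambda_1=\min(a_1,\rho a_2)\lambda$ and $b_1=a\lambda+P'_\lambda(0)/\rho$. We say that the penalty *has concavity $\rho$* if $P'_\lambda(0)=\lambda$ and $P'_\lambda$ is $\rho$-Lipschitz. In that case (3) holds with $\lambda_1=\lambda$ and $b_1=a\lambda$. The MCP, given by $P_\lambda'(t)=(\lambda-t/a)_+$, has concavity $1/a$. The SCAD has concavity $1/(a-1)$.

The quality of an initial value is measured by its *defect*
$$d(\beta)=\Big[\sum_{j\in\mathcal A}P'_\lambda(|\beta_j|)^2+\sum_{j\notin\mathcal A}\{\lambda_1-P'_\lambda(|\beta_j|)\}_+^2\Big]^{1/2}.$$
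In particular $d(0)=P'_\lambda(0)\sqrt s$, whatever the size of $\beta^\star$.

To measure curvature at a point $\beta$ with subgradient $h\in\partial\ell_n(\beta)$, put
$$D_{\beta,h}(u)=\lim_{\theta\uparrow1}\frac{\ell_n(\beta+u)-\ell_n(\beta+\theta u)}{1-\theta}-h'u,$$
with the value $\infty$ if $\ell_n(\beta+u)=\infty$. For a differentiable loss this equals $\{\nabla\ell_n(\beta+u)-\nabla\ell_n(\beta)\}'u$.

**Theorem 1.** *Assume (3), and let $\kappa>\rho$, $R\ge r>0$ and $\mu\ge\rho r$. Define the events*
$$\begin{aligned}
\mathcal E_0&=\{D_{\hat\beta^o,g}(u)+\mu\|u_{\mathcal A^c}\|_1>\kappa\|u\|^2\ \text{ whenever } r\le\|u\|\le R\},\\
\mathcal E_1&=\{\|g\|_{\max}\le\lambda_1-\mu\},\qquad
\mathcal E_2=\{\|\hat\beta^o_{\mathcal A}\|_{\min}\ge b_1+r\}.
\end{aligned}$$
*On $\mathcal E_0\cap\mathcal E_1\cap\mathcal E_2$, every initial value with defect at most $\kappa R$ gives*
$$\hat\beta^{(m)}=\hat\beta^o\qquad\text{for all }m\ge2+\frac{\log(R/r)}{\log(\kappa/\rho)}.\tag{4}$$
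*If the initial value has defect zero, then $\hat\beta^{(m)}=\hat\beta^o$ for all $m\ge1$ on $\mathcal E_1\cap\mathcal E_2$ alone.*

Since the defect of zero is known, no initial estimator is required.

**Corollary 1.** *Take $R=\max\{r,P'_\lambda(0)\sqrt s/\kappa\}$. The LLA started at zero satisfies (4) with probability at least $1-\Pr(\mathcal E_0^c)-\Pr(\mathcal E_1^c)-\Pr(\mathcal E_2^c)$.*

**Remark 1.** The two-step convergence theorem of Fan, Xue and Zou (2014, Corollary 2) is the case of defect zero. Their localizability and signal conditions give $d(\hat\beta^{(0)})=0$ with $\lambda_1=a_1\lambda$. Their other events are $\|g\|_{\max}<a_1\lambda$ and $\|\hat\beta^o_{\mathcal A}\|_{\min}>a\lambda$. These imply $\mathcal E_1\cap\mathcal E_2$ with $\mu=a_1\lambda-\|g\|_{\max}$, $r=\mu/\rho$ and $\rho$ large.

**Remark 2.** The contraction behind (4) follows the scheme of T. Zhang (2013) and Fan et al. (2018). Here it needs no differentiability and no margin between $\kappa$ and $\rho$. Whenever $\|g\|_{\max}<\kappa\|\hat\beta^o_{\mathcal A}\|_{\min}$, some MCP with concavity below $\kappa$ satisfies $\mathcal E_1\cap\mathcal E_2$ for small $\mu$ and $r$. The comparison of $\kappa$ with $\rho$ cannot be improved. Take $\ell_n(\beta)=\kappa'(\beta-b)^2/2$ and an MCP with $1/a>\kappa'$. If $a\lambda<b<\lambda/\kappa'$, the LLA started at zero never moves.

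For least squares, $\mathcal E_0$ follows from a restricted eigenvalue condition on the cone $\|u_{\mathcal A^c}\|_1\le(\kappa R/\mu)\|u\|$. When $n$ is of order $s\log p$ and $R$ is as in Corollary 1, the usual bounds on this eigenvalue fall short of the population value by a constant factor. The next theorem avoids that loss by allowing a much smaller radius.

**Theorem 2.** *Let the penalty have concavity $\rho<\kappa$, and let $R,\mu>0$. Let $\bar\beta^{(0)}=0,\bar\beta^{(1)},\dots,\bar\beta^{(T)}$ be LLA iterates for a differentiable convex function $\bar\ell$, with weights $\bar w^{(m)}$. Suppose that for each $1\le m\le T$ there are $h\in\partial\ell_n(\bar\beta^{(m)})$ and a set $W\supset\operatorname{supp}\bar\beta^{(m)}$ such that*

*(a) $\|\{h-\nabla\bar\ell(\bar\beta^{(m)})\}_W\|\le(\kappa-\rho)R$;*

*(b) $|h_j|\le\bar w_j^{(m-1)}-\mu$ for $j\notin W$;*

*(c) $D_{\bar\beta^{(m)},h}(u)+\mu\|u_{W^c}\|_1>\kappa\|u\|^2$ whenever $\|u\|=R$.*

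*Then the LLA for $\ell_n$ started at zero satisfies $\|\hat\beta^{(m)}-\bar\beta^{(m)}\|<R$ for all $m\le T$.*

We apply Theorem 2 with $\bar\ell$ equal to the expected loss. The points $\bar\beta^{(m)}$ are then nonrandom, so (a) and (b) concern sums of independent variables.

## 3. Theoretical examples

All three examples use the following design.

**(A1)** The rows of $X$ are independent $N(0,\Sigma)$ vectors, with $\Sigma_{jj}\le1$ and $\omega I\preceq\Sigma\preceq KI$.

Limits are taken as $n,p\to\infty$. The quantities $s,\sigma,b,\lambda,\Sigma,\beta^\star$ may vary along the sequence. The numbers $\epsilon\in(0,1)$, $\omega\in(0,1]$, $K>1$, $\rho$ and $a$ are fixed, and $C$ denotes a constant that depends only on fixed quantities. We say that *the LLA succeeds* if, with probability tending to one, its iterates started at zero equal $\hat\beta^o$ for all $m\ge C\log(2s)$.

### 3.1. Sparse linear regression

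Let $y=X\beta^\star+e$, where $e\sim N(0,\sigma^2I)$ is independent of $X$ and $\sigma>0$. The loss is $\ell_n(\beta)=\|y-X\beta\|^2/(2n)$.

**Theorem 3.** *Assume (A1), and let the penalty have concavity $\rho<\omega$. The LLA succeeds if*
$$n\ge(1+\epsilon)\,2\log p\,\Big(\frac s\omega+\frac{\sigma^2}{\lambda^2}\Big)\quad\text{and}\quad\|\beta^\star_{\mathcal A}\|_{\min}\ge(1+\epsilon)a\lambda+\sigma\sqrt{\frac{2\log s}{n\omega}}.\tag{5}$$

**Corollary 2.** *Assume (A1), $\log s=o(\log p)$, $\|\beta^\star_{\mathcal A}\|_{\min}\ge b$ and $n\ge(1+\epsilon)n^*$, with $n^*$ as in (1). Put $\chi_0=(1+\epsilon)^{1/7}$. The LLA succeeds for the MCP with $a=\chi_0/\omega$ and $\lambda=\omega b/\chi_0^3$.*

Indeed, (5) holds with $\chi_0$ in place of $1+\epsilon$, because $\chi_0a\lambda=b/\chi_0$ and the last term in (5) is $o(b)$.

**Remark 3.** The first condition in (5) is the one that Wainwright (2009a) obtained for the LASSO when the irrelevant covariates are independent of the relevant ones. His bound grows as the irrepresentable condition weakens, and it is lost when that condition fails. The LLA keeps the favorable bound on every design in (A1). The tuning in Corollary 2 uses only the lower bounds $\omega$ and $b$. If $s\log p=o(n)$, one may instead take $\lambda$ slightly above $\sigma\sqrt{2\log p/n}$.

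### 3.2. Sparse logistic regression

Let $\psi(t)=\log(1+e^t)$ and $\ell_n(\beta)=n^{-1}\sum_i\{\psi(x_i'\beta)-y_ix_i'\beta\}$.

**(A2)** Given $X$, the $y_i$ are independent Bernoulli variables with means $\psi'(x_i'\beta^\star)$, and $\|\beta^\star\|_\Sigma\to\varsigma\in[0,\infty)$.

Put $\nu^2=E\psi''(\varsigma Z)$ and $\phi=E\{Z^2\psi''(\varsigma Z)\}$.

**Theorem 4.** *Assume (A1) and (A2), and let the penalty have concavity $\rho<\omega\phi$. The LLA succeeds if*
$$\log s=o(\log p),\quad s\lambda^2\to0,\quad\lambda\ge(1+\epsilon)\nu\sqrt{\frac{2\log p}n},\quad\|\beta^\star_{\mathcal A}\|_{\min}\ge(1+\epsilon)a\lambda.\tag{6}$$

Suppose that $\|\beta^\star_{\mathcal A}\|_{\min}\ge b$ and $sb^2\to0$. Take the MCP with $a$ slightly above $1/(\omega\phi)$ and $\lambda$ slightly below $\omega\phi b$. The required sample size is then
$$n\ge(1+\epsilon)\,\frac{2\nu^2\log p}{(\omega\phi b)^2}.\tag{7}$$
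For $\varsigma=0$ the fraction equals $8\log p/(\omega b)^2$.

### 3.3. Sparse quantile regression

Let $c_\tau(t)=t(\tau-1\{t\le0\})$ be the check function, and let $\ell_n(\beta)=n^{-1}\sum_ic_\tau(y_i-x_i'\beta)$.

**(A3)** $y=X\beta^\star+e$, where the $e_i$ are i.i.d. and independent of $X$, with $\Pr(e_i\le0)=\tau\in(0,1)$. They have a fixed bounded density $f$ that is continuous and positive at zero.

Now put $\nu^2=\tau(1-\tau)$ and $\phi=f(0)$.

**Theorem 5.** *Assume (A1) and (A3), and let the penalty have concavity $\rho<\omega\phi$. The LLA succeeds if (6) holds and $s\log n=o(n\lambda)$.*

The sample size is again given by (7). No smoothing is used. For $\lambda\asymp\sqrt{\log p/n}$ the additional condition reads $n\gg s^2\log^2n/\log p$. The strong oracle result of Tan, Wang and Zhou (2022), which allows more general designs, needs $n\gtrsim s^2\log p$.

## 4. Lower bounds

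Let $s\to\infty$, and draw $\mathcal A$ uniformly among the sets of size $s$. Put $\beta_j^\star=b$ for $j\in\mathcal A$. Let $\Sigma$ have unit diagonal, with
$$\Sigma_{jj'}=-\frac{1-\omega}{s-1}\quad\text{for distinct }j,j'\in\mathcal A,\tag{8}$$
and all other entries zero. Its eigenvalues are $\omega$, $1$ and $1+(1-\omega)/(s-1)$, so (A1) holds for large $s$.

Write $\mathbb P_{\mathcal A}$ for the law of $(X,y)$ given $\mathcal A$, and $\mathbb P$ for the joint law with $\mathcal A$ random. Under the null law $\mathbb Q$, the vector $y$ has the same marginal law, while $X$ has i.i.d. $N(0,1)$ entries and is independent of $y$.

We consider three models, and set $n^*=2\log p/(\mathcal I\omega^2b^2)$ in each.

| Model | $\mathcal I$ | Corresponding upper bound |
|---|---|---|
| Linear | $1/(\sigma^2+\omega sb^2)$ | (1) |
| Logistic | $1/4$ | (7) with $\varsigma=0$ |
| Quantile, with $f=\tau(1-\tau)e^{-c_\tau}$ | $\tau(1-\tau)$ | (7) |

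A *search procedure with budget $N$* assigns to each set $V\subset[p]=\{1,\dots,p\}$ of available variables a set $\mathcal S(V)\subset V$ of at most $N$ *visited* variables. The set $\mathcal S(V)$ is a measurable function of $(y,X_V)$. We call the procedure *$k$-local* if, for every $\mathcal B\subset[p]$ and $\mathbb Q$-almost surely,
$$\mathcal S([p])\cap\mathcal B\ne\emptyset\ \Longrightarrow\ U\subset\mathcal S(\mathcal B^c\cup U)\text{ for some }U\subset\mathcal B\text{ with }1\le|U|\le k.\tag{9}$$
In words, at most $k$ members of a group need to be present for the procedure to enter that group.

Our main example is a *reweighting scheme*. At stage $m=1,\dots,T$ it minimizes $L_m(X\beta)+\sum_jw_{mj}|\beta_j|$ over vectors supported on $V$, where $L_m$ is convex and differentiable. A variable is visited once it has had a nonzero coefficient. The loss $L_m$ and the weights $w_{mj}\ge0$ may depend arbitrarily on $y$, the earlier iterates and the visited columns. Unvisited variables must have positive weights.

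We require that minimizers exist, as they always do for squared error. Ties are broken by a fixed rule that selects from the solution set a point with at most $n$ nonzero entries. Such a point exists, because a solution with minimal support uses linearly independent columns. The least squares LLA is a reweighting scheme for any folded concave penalty, whether it starts at zero or at a LASSO solution. It remains one if its parameters change between iterations or run over a fixed grid.

**Lemma 1.** *(i) A reweighting scheme with $T$ stages is $1$-local with budget $nT$.*

*(ii) Consider a greedy search that, in each of $T$ rounds, visits the set of at most $k$ new variables with the highest score, ties being broken in a fixed order. The score may be any function of $y$, the visited columns and the candidate columns. This search is $k$-local with budget $kT$.*

We also consider *statistics of order $k$*. These are the sums $F=\sum_{|U|\le k}F_U(y,X_U)$ with arbitrary $F_U\in L^2(\mathbb Q)$. They include all polynomials of degree at most $k$ in $X$. They are the functions of low coordinate degree of Hopkins (2018) and Kunisky (2024), with whole columns as coordinates.

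**Theorem 6.** *In any of the three models, suppose that $s\to\infty$, $\log s=o(\log p)$ and $s\log p=O(n^*)$; the last condition is automatic in the linear model. Let*
$$n\le(1-\epsilon)n^*,\qquad k=o(s),\qquad(k-1)n=o(s^2\log p).$$

*(a) Every $k$-local procedure with budget $p^{o(1)}$ satisfies $\mathbb P\{\mathcal S([p])\cap\mathcal A\ne\emptyset\}\to0$.*

*(b) Uniformly over statistics $F\in L^2(\mathbb P)$ of order $k$,*
$$|E_{\mathbb P}F-E_{\mathbb Q}F|\le o(1)\{(\operatorname{Var}_{\mathbb P}F)^{1/2}+(\operatorname{Var}_{\mathbb Q}F)^{1/2}\}.$$

Corollary 2, Lemma 1(i) and part (a) with $k=1$ together give the threshold.

**Corollary 3.** *Let $s\to\infty$ and $\log(ns)=o(\log p)$. Consider all linear models that satisfy (A1) and have $s$ nonzero coefficients of size at least $b$. If $n\ge(1+\epsilon)n^*$, the LLA of Corollary 2 succeeds uniformly over this class. If $n\le(1-\epsilon)n^*$, then for every reweighting scheme with $p^{o(1)}$ stages there is a model in the class under which, with probability tending to one, no iterate contains a relevant variable.*

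**Remark 4.** When $n\asymp s\log p$, Theorem 6 allows every $k=o(s)$. Thus even a greedy search over all groups of $o(s)$ variables does not improve on the LLA. On the other hand, exhaustive search over sets of size $s$ succeeds once $n\ge C'\omega n^*$, for an absolute constant $C'$ [Wainwright (2009b), Theorem 1]. For small $\omega$, the failure just below $n^*$ is therefore not caused by a lack of information.

## 5. Technical proofs

We use the symmetrization, contraction, Bernstein and Talagrand inequalities in their standard forms [Boucheron, Lugosi and Massart (2013)].

### 5.1. Proof of Theorem 1

Both general theorems rest on a bound for a single step.

**Lemma 2.** *Let $h\in\partial\ell_n(\beta^\circ)$, $W\supset\operatorname{supp}\beta^\circ$, $\zeta\in\partial\|\beta^\circ\|_1$ and $w\in[0,\infty)^p$. Define*
$$z_j=h_j+w_j\zeta_j\quad(j\in W),\qquad z_j=(|h_j|+\mu-w_j)_+\quad(j\notin W).$$
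*Let $t>0$. Suppose that $\|z\|\le\kappa t$, and that $D_{\beta^\circ,h}(u)+\mu\|u_{W^c}\|_1>\kappa t^2$ whenever $\|u\|=t$. Then $\Phi(\beta)=\ell_n(\beta)+\sum_jw_j|\beta_j|$ has a minimizer, and every minimizer is at distance less than $t$ from $\beta^\circ$.*

*Proof.* Let $\|u\|=t$ with $\Phi(\beta^\circ+u)<\infty$. The left derivative of $\theta\mapsto|\beta^\circ_j+\theta u_j|$ at $\theta=1$ is at least $\zeta_ju_j$, and it equals $|u_j|$ for $j\notin W$. Hence the left derivative of $\theta\mapsto\Phi(\beta^\circ+\theta u)$ at $\theta=1$ is at least
$$D_{\beta^\circ,h}(u)+\sum_{j\in W}z_ju_j+\sum_{j\notin W}(w_j-|h_j|)|u_j|\ \ge\ D_{\beta^\circ,h}(u)+\mu\|u_{W^c}\|_1-\|z\|t\ >\ 0.$$
By convexity, every point at distance at least $t$ from $\beta^\circ$ has a larger value of $\Phi$ than some point of the open ball of radius $t$. Lower semicontinuity on the closed ball gives a minimizer. $\square$

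We work on $\mathcal E_1\cap\mathcal E_2$. For $j\in\mathcal A$, (3) gives $P'_\lambda(|\beta_j|)\le\rho(b_1-|\beta_j|)_+\le\rho|\beta_j-\hat\beta_j^o|$. For $j\notin\mathcal A$ it gives $\lambda_1-P'_\lambda(|\beta_j|)\le\rho|\beta_j|$. Therefore
$$d(\beta)\le\rho\|\beta-\hat\beta^o\|\qquad\text{for every }\beta.\tag{10}$$

Call a weight vector $w$ *exact* if $w_{\mathcal A}=0$ and $w_j>|g_j|$ for all $j\notin\mathcal A$. For exact weights, the subgradient inequality gives
$$\Phi(\beta)-\Phi(\hat\beta^o)\ge\sum_{j\notin\mathcal A}(w_j-|g_j|)|\beta_j|.$$
So every minimizer is supported on $\mathcal A$ and equals $\hat\beta^o$. This step is the argument of Fan, Xue and Zou (2014).

A point with defect zero produces exact weights. So does a point $\beta$ with $\|\beta-\hat\beta^o\|<r$: on $\mathcal A$ we have $|\beta_j|>b_1$, and off $\mathcal A$ we have $P'_\lambda(|\beta_j|)>\lambda_1-\rho r\ge|g_j|$. This proves the last assertion of the theorem.

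Now assume $\mathcal E_0$ as well, and put $t_m=\max\{r,(\rho/\kappa)^{m-1}R\}$. Apply Lemma 2 to the $m$th step with $\beta^\circ=\hat\beta^o$, $h=g$ and $W=\mathcal A$. By $\mathcal E_1$ we have $\|z\|\le d(\hat\beta^{(m-1)})$. Together with (10), this gives
$$d(\hat\beta^{(m-1)})\le\kappa t_m\ \Longrightarrow\ \|\hat\beta^{(m)}-\hat\beta^o\|<t_m\ \Longrightarrow\ d(\hat\beta^{(m)})\le\rho t_m\le\kappa t_{m+1}.$$
The first inequality holds for $m=1$, and hence for all $m$. For $m$ as in (4) we have $t_{m-1}=r$, so the weights used in step $m$ are exact. $\square$

### 5.2. Proof of Theorem 2

We use induction, the case $m=0$ being trivial. Write $w$ and $\bar w$ for the two weight vectors used in step $m$. By the induction hypothesis, $\|w-\bar w\|\le\rho R$.

Optimality of $\bar\beta^{(m)}$ gives $\zeta\in\partial\|\bar\beta^{(m)}\|_1$ with $\nabla_j\bar\ell(\bar\beta^{(m)})=-\bar w_j\zeta_j$ for all $j$. Use this $\zeta$ in Lemma 2, with $\beta^\circ=\bar\beta^{(m)}$. For $j\in W$,
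$$z_j=h_j-\nabla_j\bar\ell(\bar\beta^{(m)})+(w_j-\bar w_j)\zeta_j.$$
For $j\notin W$, condition (b) gives $0\le z_j\le|w_j-\bar w_j|$. By (a), $\|z\|\le(\kappa-\rho)R+\rho R=\kappa R$. Condition (c) and Lemma 2 complete the induction. $\square$

### 5.3. Proof of Theorem 3

Fix $\kappa\in(\rho,\omega)$. Put $c=\{1-(1+\epsilon)^{-1/2}\}/4$ and $\mu=c\lambda$. The first condition in (5) says that
$$(\sigma^2+\lambda^2s/\omega)^{1/2}\sqrt{2\log p/n}\le\lambda-4\mu.\tag{11}$$
In particular $2s\log p\le\omega n$, so $s=o(n)$. Choose $\vartheta\in(0,c/4)$ with $\omega(1-4\vartheta/c)^2>\kappa$, and put $R=\vartheta\lambda\sqrt s$.

*Step 1: curvature in small balls.* Here $D_{\beta,h}(u)=\|Xu\|^2/n$ for every $\beta$. Let $W$ be nonrandom with $|W|=O(s)$. We claim that, with probability tending to one,
$$\|Xu\|^2/n+\mu\|u_{W^c}\|_1>\kappa\|u\|^2\qquad\text{for }0<\|u\|\le3R.\tag{12}$$
Since $\kappa<1$, the second term alone suffices unless $\|u_{W^c}\|_1\le(3\vartheta/c)\sqrt s\,\|u\|$. Let $S$ be the part of this cone on which $\|u\|_\Sigma=1$. Then
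$$E\sup_{u\in S}x_1'u\le\omega^{-1/2}\big\{\sqrt{|W|}+(3\vartheta/c)\sqrt{2s\log(2p)}\big\}\le\{3\vartheta/c+o(1)\}\sqrt n.$$
The inequality of Gordon (1988) states that $\inf_S\|Xu\|\ge\sqrt{n-1}-E\sup_Sx_1'u-t$ with probability at least $1-e^{-t^2/2}$. Taking $t=n^{1/4}$ gives $\|Xu\|^2/n\ge\omega(1-4\vartheta/c)^2\|u\|^2$ on the cone, which proves (12).

*Step 2: the population iterates.* Run the LLA from zero on $\bar\ell(\beta)=\|\beta-\beta^\star\|_\Sigma^2/2$. Put $\bar u^{(m)}=\bar\beta^{(m)}-\beta^\star$ and $\bar g^{(m)}=\Sigma\bar u^{(m)}$. Take the inner product of the optimality conditions with $\bar u^{(m)}$. The terms off $\mathcal A$ are nonpositive, so
$$\omega\|\bar u^{(m)}\|^2\le\|\bar u^{(m)}\|_\Sigma^2\le\|\bar w_{\mathcal A}^{(m-1)}\|\,\|\bar u^{(m)}\|.$$
We always have $\|\bar w^{(m)}_{\mathcal A}\|\le\lambda\sqrt s$. Since $\|\beta^\star_{\mathcal A}\|_{\min}\ge a\lambda$, we also have $\|\bar w^{(m)}_{\mathcal A}\|\le\rho\|\bar u^{(m)}\|$. Hence, for $m\ge1$,
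$$\|\bar u^{(m)}\|_\Sigma^2\le\lambda^2s/\omega,\qquad\|\bar u^{(m)}\|\le(\rho/\omega)^{m-1}\lambda\sqrt s/\omega.\tag{13}$$
Choose a constant $T$ such that $\|\bar u^{(T)}\|\le R$.

*Step 3: the conditions of Theorem 2.* Fix $1\le m\le T$, write $\bar g=\bar g^{(m)}$, and define
$$W=\{j:|\bar g_j|>\mu\}\cup\{j:\bar w_j^{(m-1)}<\lambda-\mu\}.$$
On the support of $\bar\beta^{(m)}$ we have $|\bar g_j|=\bar w_j^{(m-1)}$. As $\lambda-\mu>\mu$, this support lies in $W$.

By (13), $\|\bar g\|^2\le K\lambda^2s/\omega$, so the first set has size $O(s)$. The second set is empty for $m=1$. For $m\ge2$, each of its elements outside $\mathcal A$ satisfies $\rho|\bar u_j^{(m-1)}|>\mu$, so it also has size $O(s)$. Thus (12) gives condition (c).

The residual vector $\bar e=y-X\bar\beta^{(m)}$ has i.i.d. $N(0,\bar\sigma^2)$ entries, where $\bar\sigma^2\le\sigma^2+\lambda^2s/\omega$ by (13). The gradient $h=-X'\bar e/n$ has mean $\bar g$, and each coordinate has variance at most $2\bar\sigma^2/n$. By (11),
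$$E\|(h-\bar g)_W\|^2=O(\lambda^2s/\log p)=o(R^2).$$
So (a) holds with probability tending to one.

Let $\chi=\|\bar e\|^2/(n\bar\sigma^2)$, which tends to one in probability. Given $\bar e$, the coordinate $h_j$ is normal with mean $\chi\bar g_j$ and variance at most $\chi\bar\sigma^2/n$. Since $p\Pr(|Z|>\sqrt{2\log p})\to0$, a union bound and (11) show that, with probability tending to one,
$$|h_j|\le\chi\mu+\sqrt\chi\,(\lambda-4\mu)\le\lambda-2\mu\le\bar w_j^{(m-1)}-\mu\qquad\text{for all }j\notin W.$$
This is (b). Theorem 2 now gives $\|\hat\beta^{(T)}-\beta^\star\|\le2R$ with probability tending to one.

*Step 4: reaching the oracle.* Put $r=\min\{\vartheta\lambda,\mu/\rho,\epsilon a\lambda/2\}$. We apply Theorem 1 with outer radius $3R$. The event $\mathcal E_0$ follows from (12) with $W=\mathcal A$.

The oracle residual is a function of $(X_{\mathcal A},e)$, is orthogonal to the columns of $X_{\mathcal A}$, and has norm at most $\|e\|$. So, given $(X_{\mathcal A},e)$, each $g_j$ is centered normal with variance at most $\|e\|^2/n^2$. A union bound and (11) give $\Pr(\mathcal E_1)\to1$.

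Since $s=o(n)$, the smallest eigenvalue of $X_{\mathcal A}'X_{\mathcal A}/n$ is at least $\omega-o_P(1)$. Given $X$, the coordinates of $\hat\beta^o_{\mathcal A}-\beta^\star_{\mathcal A}$ are therefore centered normal with variances at most $\{1+o_P(1)\}\sigma^2/(n\omega)$. Using $\sigma\sqrt{2\log p/n}\le\lambda$, we get
$$\|\hat\beta^o-\beta^\star\|_{\max}\le\sigma\sqrt{\frac{2\log s}{n\omega}}+o_P(\lambda),\qquad\|\hat\beta^o-\beta^\star\|=o_P(R).$$
The first bound and (5) give $\Pr(\mathcal E_2)\to1$. The second bound and (10) give $d(\hat\beta^{(T)})\le3\kappa R$ with probability tending to one. Theorem 1, with initial value $\hat\beta^{(T)}$ and $3R/r=O(\sqrt s)$, finishes the proof. $\square$

### 5.4. Proofs of Theorems 4 and 5

Condition (6) implies $s\log p=o(n)$. We first establish curvature near $\beta^\star$.

**Lemma 3.** *Fix $\kappa<\omega\phi$, $\vartheta>0$ and $M\ge1$. Under the assumptions of Theorem 4 or Theorem 5, the following holds with probability tending to one. For all $v$ supported on $\mathcal A$ with $\|v\|\le\lambda\sqrt s$, and all $h\in\partial\ell_n(\beta^\star+v)$,*
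$$D_{\beta^\star+v,h}(u)>\kappa\|u\|^2\quad\text{whenever }\ \vartheta\lambda\le\|u\|\le M\lambda\sqrt s\ \text{ and }\ \lambda\|u_{\mathcal A^c}\|_1\le M\|u\|^2.$$

*Proof.* Write $u=t\tilde u$ with $\|\tilde u\|=1$. Then $\|\tilde u_{\mathcal A^c}\|_1\le Mt/\lambda$ and $\|\tilde u\|_1\le(1+M^2)\sqrt s$. Both $t$ and $\|v\|$ tend to zero uniformly. Let $[z]$ denote $z$ clipped to $[-B,B]$, where $B\ge2$ is a large constant.

*Logistic loss.* The function $\psi''$ is nonnegative and $1$-Lipschitz, so
$$t^{-2}D_{\beta^\star+v,h}(u)\ge\frac1n\sum_i\psi''(x_i'\beta^\star)[x_i'\tilde u]^2-\frac{B^2}n\sum_i(|x_i'v|+t|x_i'\tilde u|).\tag{14}$$
Consider unit vectors $\tilde u$ with $\|\tilde u\|_1\le(1+M^2)\sqrt s$; these include $v/\|v\|$. By symmetrization and contraction, the averages of $\psi''(x_i'\beta^\star)[x_i'\tilde u]^2$ and of $|x_i'\tilde u|$ are within $O_P(\sqrt{s\log p/n})$ of their means, uniformly over this set. Hence the last term of (14) is $o_P(1)$.

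Without clipping, the mean of the first term is $\|\tilde u\|_\Sigma^2$ times a convex combination of $\phi+o(1)$ and $\nu^2+o(1)$. We have $\nu^2\ge\phi$, because $\psi''(\varsigma Z)$ is a nonincreasing function of $Z^2$. Clipping lowers the mean by at most $E(KZ^2-B^2)_+$. The claim follows for large $B$.

*Check loss.* Each observation makes a nonnegative contribution to $D_{\beta^\star+v,h}(u)$. The contribution is $|x_i'u|/n$ if $e_i-x_i'v$ lies strictly between $0$ and $x_i'u$. Let $J(z)$ be the open interval between $0$ and $[z]$, and put
$$G(\xi,z)=\min\{|[z]|,\ B\operatorname{dist}(\xi,J(z)^c)\}.$$
This function is bounded by $B$, is $B$-Lipschitz in each variable, and vanishes for $|\xi|\ge B$. Its integral over $\xi$ is $(1-1/B)[z]^2$. We have
$$t^{-2}D_{\beta^\star+v,h}(u)\ge H(v,t,\tilde u):=\frac1{nt}\sum_iG\Big(\frac{e_i-x_i'v}t,\ x_i'\tilde u\Big).$$
Since $f$ is bounded and continuous at zero,
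$$EH=E\int G(\xi,x_1'\tilde u)f(x_1'v+t\xi)\,d\xi=f(0)(1-1/B)\,E[x_1'\tilde u]^2+o(1)$$
uniformly. For large $B$ this exceeds $\kappa$ by a fixed amount whenever $\|\tilde u\|=1+o(1)$. It remains to control the fluctuations of $H$.

Fix $v$, $t$ and $\tilde u_{\mathcal A}$. Let $\Delta$ be the supremum of $|H-EH|$ over $\|\tilde u_{\mathcal A^c}\|_1\le2Mt/\lambda$. The $i$th summand vanishes unless $\iota_i=1\{|e_i-x_i'v|\le Bt\}$ equals one, and $E(\iota_i\mid x_i)\le Ct$. For independent random signs $\varepsilon_i$, Bernstein's inequality gives
$$E\Big\|\sum_i\varepsilon_i\iota_ix_i\Big\|_{\max}\le C(\sqrt{nt\log p}+\log p).$$
Symmetrize, split off the value at $\tilde u_{\mathcal A^c}=0$, and apply contraction to the remainder. This yields
$$E\Delta\le\frac C{nt}\Big\{\sqrt{nt}+\frac t\lambda\big(\sqrt{nt\log p}+\log p\big)\Big\}\le C\{(nt)^{-1/2}+\sqrt t+\lambda\}=o(1).$$
The variables $G/t$ are bounded by $B/t$ and have variance at most $C/t$. By Talagrand's inequality, for each fixed $\delta>0$ there is $c_\delta>0$ with $\Pr(\Delta>\delta)\le\exp(-c_\delta n\lambda)$ for large $n$.

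Take a net of mesh $n^{-2}$ for $(v,t,\tilde u_{\mathcal A})$. Its size is at most $\exp(Cs\log n)=\exp\{o(n\lambda)\}$, so a union bound applies. Moving to the nearest net point reduces $t$ by at most a factor of two. It changes $H$ by at most
$$C\lambda^{-2}n^{-2}\Big(1+n^{-1}\sum_i\|x_{i\mathcal A}\|\Big)=O_P(\sqrt s/n).$$
This proves the lemma. $\square$

*Existence and rate of the oracle estimator.* Fix $\kappa\in(\rho,\omega\phi)$. For $\vartheta\in(0,1/2]$, put $t_0=\vartheta\lambda\sqrt{s/\log(2s)}$, which lies in $[\vartheta\lambda,\lambda\sqrt s]$. The loss is almost surely differentiable at $\beta^\star$, and $E\|\nabla_{\mathcal A}\ell_n(\beta^\star)\|^2\le s/n=o(t_0^2)$. Apply Lemma 2 with zero weights to the loss restricted to $\mathcal A$, using Lemma 3 with $v=0$. It shows that $\hat\beta^o$ exists with probability tending to one. As $\vartheta$ is arbitrary,
$$\|\hat\beta^o-\beta^\star\|=o_P\big(\lambda\sqrt{s/\log(2s)}\big).\tag{15}$$

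For the logistic loss, uniqueness follows from strict convexity. For the check loss, a solution set with more than one point has an edge, along which exactly $s-1$ residuals vanish identically. The loss is constant along that edge. So a sum of the other rows of $X_{\mathcal A}$, with coefficients in $\{\tau,\tau-1\}$, lies in the span of those $s-1$ rows. There are finitely many such events, and each has probability zero.

*The smallest oracle coefficient.* Put $\theta^\star=\Sigma_{\mathcal{AA}}^{1/2}\beta^\star_{\mathcal A}$, and write
$$\Sigma_{\mathcal{AA}}^{1/2}\hat\beta^o_{\mathcal A}=(1+\alpha)\theta^\star+\theta_\perp,\qquad\theta_\perp\perp\theta^\star.$$
Since $\|\theta^\star\|\ge a\lambda\sqrt{\omega s}$, (15) gives $\alpha=o_P(1)$. The law of $(X_{\mathcal A}\Sigma_{\mathcal{AA}}^{-1/2},y)$ is invariant under orthogonal maps of the covariates that fix $\theta^\star$. Hence, given its length, $\theta_\perp$ is uniform on a sphere in the hyperplane orthogonal to $\theta^\star$. Concentration on the sphere and (15) give
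$$\|\Sigma_{\mathcal{AA}}^{-1/2}\theta_\perp\|_{\max}=\|\theta_\perp\|\,O_P\big(\sqrt{\log(2s)/s}\big)=o_P(\lambda).$$
Therefore $\|\hat\beta^o_{\mathcal A}\|_{\min}\ge\{1+\epsilon-o_P(1)\}a\lambda$.

*The oracle score.* We can write $g=X'\hat\xi/n$, where $\hat\xi_i$ is a subgradient of the $i$th loss term with respect to the linear predictor. We choose $\hat\xi$ as a function of $(X_{\mathcal A},y)$ with $X_{\mathcal A}'\hat\xi=0$. Given $(X_{\mathcal A},y)$, each $g_j$ is then centered normal with variance at most $\|\hat\xi\|^2/n^2$.

Let $\xi$ be the corresponding vector at $\beta^\star$, so that $\|\xi\|^2/n\to\nu^2$ in probability. Put $\delta_i=x_i'(\hat\beta^o-\beta^\star)$. By (15), $n^{-1}\sum_i\delta_i^2=o_P(1)$. For the logistic loss $|\hat\xi_i-\xi_i|\le|\delta_i|$, and for the check loss $|\hat\xi_i-\xi_i|\le1\{|e_i|\le|\delta_i|\}$. In both cases $\|\hat\xi-\xi\|^2/n=o_P(1)$. A union bound gives
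$$\|g\|_{\max}\le\{\nu+o_P(1)\}\sqrt{2\log p/n}.$$

*Conclusion.* Take $\mu=\epsilon\lambda/(2+2\epsilon)$, $R=\lambda\sqrt s/\kappa$ and $r=\min\{\mu/\rho,\epsilon a\lambda/2,\lambda/\kappa\}$. The preceding bounds give $\Pr(\mathcal E_1\cap\mathcal E_2)\to1$. In $\mathcal E_0$, only vectors with $\mu\|u_{\mathcal A^c}\|_1\le\kappa\|u\|^2$ need checking. Lemma 3 covers them, with $v=\hat\beta^o-\beta^\star$, $\vartheta=r/\lambda$ and $M=\max\{1,1/\kappa,\kappa\lambda/\mu\}$. Corollary 1 proves both theorems. $\square$

### 5.5. Proof of Lemma 1

(i) Run the scheme on $\mathcal B^c$, obtaining iterates $\beta^{(m)}$, and put $\xi_m=\nabla L_m(X\beta^{(m)})$. This run does not involve $X_{\mathcal B}$, and $w_{mj}>0$ for $j\in\mathcal B$. So, $\mathbb Q$-almost surely, $|X_j'\xi_m|\ne w_{mj}$ for all $m$ and all $j\in\mathcal B$.

By convexity, the stage-$m$ objective at any $\beta\in\mathbb R^p$ exceeds its value at $\beta^{(m)}$ by at least
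$$\sum_{j\in\mathcal B}(w_{mj}-|X_j'\xi_m|)|\beta_j|.$$
As long as all these coefficients are positive, the solution set is the same for every $V\supset\mathcal B^c$, and the runs coincide.

If the full run visits $\mathcal B$, there is therefore a first stage $m$ at which $|X_j'\xi_m|>w_{mj}$ for some $j\in\mathcal B$. The run on $\mathcal B^c\cup\{j\}$ agrees with the run on $\mathcal B^c$ before that stage. At stage $m$, moving coordinate $j$ strictly lowers the objective. Every minimizer thus has $\beta_j\ne0$, and (9) holds with $U=\{j\}$.

(ii) Consider the first round in which the chosen set meets $\mathcal B$, and let $U$ be the intersection. Up to and including that round, deleting $\mathcal B\setminus U$ removes only candidates that were not chosen. So the run on $\mathcal B^c\cup U$ visits $U$. $\square$

### 5.6. Proof of Theorem 6

For $U\subset\mathcal A$, let $L_U$ be the density of the law of $(y,X_U)$ under $\mathbb P_{\mathcal A}$ with respect to its law under $\mathbb Q$. Define the event
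$$\mathcal G=\{L_U\le p^{(1-\epsilon/4)|U|}\text{ for all }U\subset\mathcal A\text{ with }1\le|U|\le k\}.$$

**Lemma 4.** *Under the assumptions of Theorem 6, $\pi:=\mathbb P(\mathcal G^c)\to0$.*

*Proof.* Fix $U\subset\mathcal A$ with $|U|=l\le k$, and put $c=(1-\omega)/(s-1)$. All estimates below are uniform in $l$, and all expectations are under $\mathbb P_{\mathcal A}$.

By (8), the linear predictor $\eta=x'\beta^\star$ has variance $\omega sb^2$, and its covariance with each $x_j$, $j\in\mathcal A$, is $\omega b$. Write $\eta=\eta_U+\zeta$, where $\eta_U=E(\eta\mid x_U)$ and $\zeta$ is independent of $x_U$. Since $k=o(s)$,
$$v_l:=\operatorname{Var}\eta_U=\frac{l\omega^2b^2}{1-(l-1)c},\qquad\mathcal Iv_l=\{1+o(1)\}\frac{2l\log p}{n^*}=o(1).\tag{16}$$

Let $q_t$ be the density of a response given $\eta_U=t$. We claim that, for a constant $C_0\ge1$ and some $\mathcal I'=\{1+o(1)\}\mathcal I$,
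$$\int q_t^{1+\gamma}q_0^{-\gamma}\le\exp\{\gamma(1+C_0\gamma)\mathcal I't^2/2\}\qquad\text{for all }t\in\mathbb R,\ \gamma>0.\tag{17}$$
In the linear model, $q_t$ is the $N(t,\mathcal I^{-1}-v_l)$ density. Then (17) is an equality with $C_0=1$ and $\mathcal I'=(\mathcal I^{-1}-v_l)^{-1}$.

In the other two models, let $f_t$ be the density of a response given $\eta=t$. The function $\log(f_{t+\zeta}/f_\zeta)$ takes values in an interval of length $|t|$. Its mean under $f_{t+\zeta}$ is at most $\mathcal It^2/2$, because $\psi''\le1/4$ in the logistic model and $f\le\tau(1-\tau)$ in the quantile model. Hoeffding's lemma gives (17) for the pair $(f_{t+\zeta},f_\zeta)$, with $\mathcal I'=\mathcal I$ and $C_0=1/(4\mathcal I)$. The integrand in (17) is jointly convex in the two densities, so the bound survives averaging over $\zeta$.

Let $\bar q$ be the marginal density of a response, and let $\varphi_\Gamma$ be the $N(0,\Gamma)$ density. Then $L_U=L^{(1)}L^{(2)}L^{(3)}$, where
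$$L^{(1)}=\prod_i\frac{\varphi_{\Sigma_{UU}}(x_{iU})}{\varphi_I(x_{iU})},\qquad L^{(2)}=\prod_i\frac{q_{\eta_{iU}}(y_i)}{q_0(y_i)},\qquad L^{(3)}=\prod_i\frac{q_0(y_i)}{\bar q(y_i)}.$$
We have $EL^{(3)}=1$. The matrix $\Sigma_{UU}-I$ has operator norm $o(1)$, so
$$EL^{(1)}=\det\{I-(\Sigma_{UU}-I)^2\}^{-n/2}\le\exp\{nl(l-1)c^2\}=p^{o(l)}.$$
The last step uses $(k-1)n=o(s^2\log p)$. With $\gamma=\epsilon/(8C_0)$, (16), (17) and $n\le(1-\epsilon)n^*$ give, for large $p$,
$$E(L^{(2)})^\gamma\le\{1-\gamma(1+C_0\gamma)\mathcal I'v_l\}^{-n/2}\le p^{\gamma(1-7\epsilon/8)l}.$$

Apply Markov's inequality to $L^{(1)}$ and $L^{(3)}$ at the level $p^{\epsilon l/4}$, and to $(L^{(2)})^\gamma$ at the level $p^{\gamma(1-3\epsilon/4)l}$. We obtain
$$\mathbb P_{\mathcal A}\{L_U>p^{(1-\epsilon/4)l}\}\le3p^{-\gamma\epsilon l/8}.$$
There are at most $s^l$ sets $U$ of size $l$, and $s=p^{o(1)}$. A union bound completes the proof. $\square$

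*Proof of part (a).* We combine a change of measure with a counting argument in the spirit of the sampling lemma of Gärtner and Welzl (2001). Under $\mathbb P_{\mathcal A}$, the columns outside $\mathcal A$ are standard normal and independent of $(y,X_{\mathcal A})$. So $L_U$ is also the likelihood ratio of $(y,X_{\mathcal A^c\cup U})$. Since $\mathbb P_{\mathcal A}\ll\mathbb Q$, we may use (9) with $\mathcal B=\mathcal A$ to get
$$\mathbb P_{\mathcal A}\{\mathcal S([p])\cap\mathcal A\ne\emptyset,\ \mathcal G\}\le\sum_{l=1}^kp^{(1-\epsilon/4)l}\sum_{U\subset\mathcal A,\ |U|=l}\mathbb Q\{U\subset\mathcal S(\mathcal A^c\cup U)\}.$$

Now let $\mathcal A$ be uniform, and let $U$ be a uniform subset of $\mathcal A$ of size $l$. Under $\mathbb Q$ both are independent of the data. Given the data and $V=\mathcal A^c\cup U$, the set $U$ is uniform among the subsets of $V$ of size $l$. It therefore lies in $\mathcal S(V)$ with probability at most $\{N/(p-s)\}^l$, where $N=p^{o(1)}$ is the budget. Hence
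$$\mathbb P\{\mathcal S([p])\cap\mathcal A\ne\emptyset\}\le\pi+\sum_{l\ge1}\Big(\frac{sNp^{1-\epsilon/4}}{p-s}\Big)^l\to0.$$

*Proof of part (b).* As in the conditional low-degree calculation of Bandeira et al. (2022), we restrict the likelihood ratio to a likely event. Put $\Lambda_{\mathcal A}=1_{\mathcal G}\,d\mathbb P_{\mathcal A}/d\mathbb Q$, and let $\Lambda$ be its average over $\mathcal A$. Under $\mathbb Q$ the columns are independent given $y$. The operators
$$\Pi_U=\sum_{U'\subset U}(-1)^{|U\setminus U'|}E_{\mathbb Q}(\,\cdot\mid y,X_{U'})$$
are therefore the mutually orthogonal projections of the Hoeffding decomposition, and $F=\sum_{|U|\le k}\Pi_UF$.

The law of $y$ is the same under $\mathbb P_{\mathcal A}$ and $\mathbb Q$. So $\Pi_\emptyset\Lambda=\mathbb P(\mathcal G\mid y)\in[0,1]$, and $E_{\mathbb Q}(1-\Pi_\emptyset\Lambda)^2\le\pi$.

Next let $|U|=l$ with $1\le l\le k$. The function $\Lambda_{\mathcal A}$ depends only on $(y,X_{\mathcal A})$, so $\Pi_U\Lambda_{\mathcal A}=0$ unless $U\subset\mathcal A$. If $U\subset\mathcal A$, then
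$$0\le E_{\mathbb Q}(\Lambda_{\mathcal A}\mid y,X_U)\le L_U1\{L_U\le p^{(1-\epsilon/4)l}\}.$$
Since $E_{\mathbb Q}L_U=1$, this gives $E_{\mathbb Q}(\Pi_U\Lambda_{\mathcal A})^2\le p^{(1-\epsilon/4)l}$. The event $U\subset\mathcal A$ has probability at most $(s/p)^l$, and there are at most $p^l$ sets of size $l$. By Minkowski's inequality,
$$\sum_{1\le|U|\le k}E_{\mathbb Q}(\Pi_U\Lambda)^2\le\sum_{l\ge1}p^l(s/p)^{2l}p^{(1-\epsilon/4)l}=\sum_{l\ge1}(s^2p^{-\epsilon/4})^l=o(1).$$

We may assume that $E_{\mathbb Q}F=0$. The conditional expectations of $\Lambda$ used above are bounded, so
$$E_{\mathbb P}(F1_{\mathcal G})=E_{\mathbb Q}\{\Pi_\emptyset F\,(\Pi_\emptyset\Lambda-1)\}+\sum_{1\le|U|\le k}E_{\mathbb Q}(\Pi_UF\,\Pi_U\Lambda).$$
The Cauchy–Schwarz inequality gives $|E_{\mathbb P}(F1_{\mathcal G})|\le o(1)(\operatorname{Var}_{\mathbb Q}F)^{1/2}$. Finally,
$$|E_{\mathbb P}(F1_{\mathcal G})-(1-\pi)E_{\mathbb P}F|=|\operatorname{Cov}_{\mathbb P}(F,1_{\mathcal G})|\le(\pi\operatorname{Var}_{\mathbb P}F)^{1/2}.$$
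These two bounds and Lemma 4 prove (b). $\square$
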